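\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Ps}{\mathscr{P}}
\DeclareMathOperator{\trdeg}{trdeg}

\title{\bf Identification of gamma mixture populations from the bias of the Gini coefficient estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

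\begin{abstract}
The Gini coefficient estimator has the same bias, namely zero, under all gamma populations. This paper asks whether any other gamma mixtures with a common rate share their bias. We prove that the relative bias, as a function of the sample size, determines every mixture with at least two components up to scale. The absolute bias determines the number of components, the mixing proportions and the ratios of the shapes. It leaves at most two candidates, and only one outside an explicit null set of parameters. We bound the number of sample sizes needed, and show that for $m$ components with shapes in a compact interval the least number lies between $2m-1$ and $4m-1$. Finally, the expected values of the estimator determine, up to scale, every finite mixture of generalized gamma and generalized beta distributions of the second kind among all such mixtures.
\end{abstract}

\section{Introduction}

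The Gini coefficient is the standard summary of income inequality, and it is often computed from small groups, where its estimators are biased. \citet{Deltas2003} proposed multiplying the plug-in estimator by $n/(n-1)$, where $n$ is the sample size. \citet{Baydil2025} proved that this one factor removes the bias under every gamma population, whatever its shape.

Heterogeneous populations are better described by gamma mixtures \citep{Chotikapanich2008}. For mixtures with a common rate, \citet{VS2025a} calculated the bias of the adjusted estimator and proposed a correction that requires estimates of all the mixing proportions and shapes. Their calculation has been extended to the $m$th Gini index by \citet{VSQ2026}, and to a general class of indices by \citet{VQ2026}. For arbitrary populations, \citet{Pena2025} and \citet{VS2025b} express the expectation of the estimator through exponentially tilted distributions. All of these formulas lead from the population to the bias.

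The contrast between the two corrections raises the converse question. One correction serves the whole gamma family, while the other uses every parameter except the scale. Is there another family of gamma mixtures that can share a correction, or does the bias determine the mixture? To our knowledge, the only statement in this direction is the remark of \citet[Section 4]{VS2025a} that the bias vanishes only when all shapes coincide. No proof of that implication is given there, and it fails if the sample size is fixed (Example \ref{ex}).

The closest identification results concern order statistics. Their expected values determine a distribution with finite mean \citep{Hoeffding1953,Chan1967}, so the sequence of generalized Gini coefficients determines it up to scale \citep{Aaberge2000,Kleiber2002}. Those sequences are moments of the quantile function, and solving a moment problem finishes the proof. In our setting the moment problem yields only a plane curve without its parametrization. Passing from the expectation to the bias loses a further constant, the Gini coefficient itself.

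In this paper, we show that the parametrization can be recovered. It follows that two gamma mixtures have the same relative bias at all sample sizes only if both are gamma distributions or they differ by a change of scale (Theorem \ref{th:rel}). For the absolute bias we reach the same conclusion except on an explicit null set of mixtures with three or more components, where we do not rule out one further candidate (Theorem \ref{th:abs}). The proofs continue the tilted family to its upper endpoint and use a transcendence theorem of \citet{Ax1971}.

The paper has the following structure. Section \ref{sec:2} collects definitions and auxiliary results. Section \ref{sec:3} proves the main theorem, and Section \ref{sec:4} applies it to the two kinds of bias. Section \ref{sec:5} counts the sample sizes that are needed. Section \ref{sec:6} treats expected values in a much larger class of populations, and Section \ref{sec:7} concludes.

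\section{Preliminary results and definitions}\label{sec:2}

This section encodes the expected values of the estimator in a single function (Proposition \ref{pr:curve}) and records some properties of gamma variables.

\begin{definition}
Let $X_1,X_2,\ldots$ be independent positive random variables with distribution $F$. The estimator of \citet{Deltas2003} and its expected value are
\[
\widehat G_n=\frac{1}{n-1}\,\frac{\sum_{1\leqslant i<j\leqslant n}|X_i-X_j|}{\sum_{i=1}^nX_i},
\qquad e_n(F)=\E(\widehat G_n),\qquad n\geqslant2 .
\]
If $F$ has finite mean, its Gini coefficient, absolute bias and relative bias are
\[
G(F)=\frac{\E|X_1-X_2|}{2\E(X_1)},\qquad
b_n(F)=e_n(F)-G(F),\qquad r_n(F)=\frac{b_n(F)}{G(F)} .
\]
\end{definition}

For $t\geqslant0$, put
\[
\Ls_F(t)=\E\big(e^{-tX_1}\big),\qquad
\Ps_F(t)=\E\left[\frac{|X_1-X_2|}{X_1+X_2}\,e^{-t(X_1+X_2)}\right].
\]
Since $\Ls_F$ decreases strictly from $1$ to $0$, the relations
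\[
\Phi_F(\Ls_F(t))=\Ps_F(t),\qquad \Phi_F(0)=0,
\]
define a continuous function on $[0,1]$ that is smooth on $(0,1)$. From $|X_1-X_2|\leqslant X_1+X_2$ we get $0\leqslant\Phi_F'(u)\leqslant2u$. Formula \eqref{eq:moment} below is the integral formula of \citet{Pena2025} and \citet{VS2025a,VS2025b} after a change of variable.

\begin{proposition}\label{pr:curve}
For every $n\geqslant 2$,
\begin{equation}\label{eq:moment}
e_n(F)=\frac n2\int_0^1u^{n-2}\Phi_F'(u)\dd u .
\end{equation}
Consequently, for $c,d\in\R$, the equality $e_n(F)=c\,e_n(\wt F)+d$ holds for all $n\geqslant2$ if and only if $\Phi_F(u)=c\,\Phi_{\wt F}(u)+du^2$ on $[0,1]$.
\end{proposition}

\begin{proof}
Apply $1/z=\int_0^\infty e^{-tz}\dd t$ to $z=\sum_iX_i$. Independence and Tonelli's theorem give $e_n(F)=-(n/2)\int_0^\infty\Ps_F'(t)\Ls_F^{n-2}(t)\dd t$, which becomes \eqref{eq:moment} when $u=\Ls_F(t)$. The right side of \eqref{eq:moment} equals $1$ if $\Phi_F(u)$ is replaced by $u^2$. The second assertion follows because a bounded continuous function on $(0,1)$ is determined by its moments.
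\end{proof}

Let $\gamma_a$ and $\gamma_b'$ be independent gamma variables with shapes $a,b>0$ and unit rate. Write
\[
g(a,b)=\E\left(\frac{|\gamma_a-\gamma_b'|}{\gamma_a+\gamma_b'}\right),\qquad
q(a,b)=\E\min(\gamma_a,\gamma_b').
\]
The ratio $\gamma_a/(\gamma_a+\gamma_b')$ has the $\mathrm{Beta}(a,b)$ distribution and is independent of the sum. Hence
\begin{equation}\label{eq:gq}
(a+b)g(a,b)=\E|\gamma_a-\gamma_b'|=a+b-2q(a,b).
\end{equation}
In particular, $g(a,a)$ is the Gini coefficient of $\gamma_a$, which is \citep{McDonald1979}
\[
G_0(a)=\frac{\Gamma(a+\frac12)}{\sqrt\pi\,\Gamma(a+1)} .
\]

\begin{lemma}\label{le:sign}
For $a,b>0$, the difference $g(a,b)-G_0(a)$ has the sign of $(b-a)(b-a-1)$. In particular, it vanishes only for $b=a$ and $b=a+1$.
\end{lemma}

\begin{proof}
Let $\delta=b-a$, $B\sim\mathrm{Beta}(a,a)$ and $Z=|2B-1|$. The $\mathrm{Beta}(b,a)$ density is proportional to $x^\delta$ times the density of $B$. As $B$ and $1-B$ have the same distribution,
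\[
g(a,b)-G_0(a)=\frac{\mathrm{Cov}(Z,w(Z))}{\E[w(Z)]},\qquad w(z)=(1+z)^\delta+(1-z)^\delta .
\]
On $(0,1)$ the derivative $w'$ has the sign of $\delta(\delta-1)$, and therefore so does the covariance.
\end{proof}

\begin{lemma}\label{le:G0}
The function $G_0$ is strictly decreasing. For every positive $\kappa\neq1$,
\begin{enumerate}
\item[(a)] $G_0(x)/G_0(\kappa x)$ is strictly monotone in $x>0$;
\item[(b)] $G_0(x)-G_0(\kappa x)$ takes each value at most twice on $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integral representation of the digamma function $\psi$ gives
\[
-\frac{xG_0'(x)}{G_0(x)}=x\left[\psi(x+1)-\psi\Big(x+\frac12\Big)\right]
=\int_0^\infty\frac{e^{-z}}{1+e^{z/(2x)}}\dd z .
\]
This is positive and strictly increasing in $x$, which proves the first assertion and (a).

For (b), replacing $x$ by $x/\kappa$ if necessary, we may take $\kappa>1$. Put $k(x)=-xG_0'(x)$. The beta integral gives $G_0(x)=\pi^{-1}\int_0^\infty e^{-xy}(e^y-1)^{-1/2}\dd y$. Thus, after an integration by parts,
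\[
k'(x)=-\int_0^\infty ye^{-xy}v'(y)\dd y,\qquad v(y)=\frac{y}{\pi\sqrt{e^y-1}} .
\]
The derivative $v'(y)$ has the sign of $2(1-e^{-y})-y$, so it is positive before some $y_0>0$ and negative after it. Therefore
\[
\frac{\mathrm d}{\mathrm dx}\big[e^{xy_0}k'(x)\big]=\int_0^\infty(y-y_0)\,y\,e^{-x(y-y_0)}v'(y)\dd y<0 .
\]
So $k'$ has at most one zero $x_0$, where it passes from positive to negative. A solution of $k(\kappa x)=k(x)$ must lie in $(x_0/\kappa,x_0)$, and $k(\kappa x)-k(x)$ is strictly decreasing there. The function in (b) has derivative $[k(\kappa x)-k(x)]/x$, which thus vanishes at most once. Rolle's theorem gives (b).
\end{proof}

\begin{lemma}\label{le:pd}
Let $a_1,\ldots,a_m>0$ be distinct, let $w\in\R^m$ be nonzero, and let $\kappa>0$, $\kappa\ne1$. Then
\[
\sum_{i,j=1}^mw_iw_j\left[\frac{q(\kappa a_i,\kappa a_j)}{\kappa}-q(a_i,a_j)\right]\neq0 .
\]
\end{lemma}

\begin{proof}
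Replacing $(a_i,\kappa)$ by $(\kappa a_i,1/\kappa)$ if necessary, assume $\kappa>1$. Let $S$ be the tempered stable subordinator with
\[
\E\big[e^{-tS(y)}\big]=\exp\big\{-\kappa y\big[(1+t)^{1/\kappa}-1\big]\big\},\qquad\text{so that}\quad \E[S(y)]=y .
\]
Let $Y_i$ be independent of $S$ and gamma distributed with shape $\kappa a_i$ and rate $\kappa$. Then $\E[e^{-tS(Y_i)}]=(1+t)^{-a_i}$, which is the standard fact that $S(Y_i)$ is distributed as $\gamma_{a_i}$. With $T_x=\inf\{y:S(y)>x\}$, it follows that $\PP(\gamma_{a_i}>x)=\PP(Y_i>T_x)$. Also, $\int_0^\infty\PP(T_x\leqslant y)\dd x=\E[S(y)]=y$, so the distributions of $T_x$, integrated over $x$, give Lebesgue measure.

Put $h(y)=\sum_iw_i\PP(Y_i>y)$. The expected minimum of two independent positive variables is the integral of the product of their survival functions. Hence Jensen's inequality gives
\begin{align*}
\sum_{i,j}w_iw_jq(a_i,a_j)&=\int_0^\infty\big\{\E[h(T_x)]\big\}^2\dd x
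\leqslant\int_0^\infty\E[h^2(T_x)]\dd x\\
&=\int_0^\infty h^2(y)\dd y=\sum_{i,j}w_iw_j\frac{q(\kappa a_i,\kappa a_j)}\kappa .
\end{align*}
For $x>0$ we have $\PP(T_x=y)\leqslant\PP(S(y)=x)=0$, so $T_x$ has no atoms. The function $h$ is analytic and nonconstant on $(0,\infty)$, so its level sets are countable. Thus $h(T_x)$ is nondegenerate and the inequality is strict.
\end{proof}

\begin{definition}
A \emph{gamma mixture} with $m$ components is a distribution with density
\[
\sum_{i=1}^m\pi_i\,\frac{\lambda^{\alpha_i}}{\Gamma(\alpha_i)}\,x^{\alpha_i-1}e^{-\lambda x},\qquad x>0,
\]
where $\lambda>0$, $\pi_i>0$, $\sum_i\pi_i=1$ and $0<\alpha_1<\cdots<\alpha_m$. Two gamma mixtures are \emph{equivalent} if they have the same mixing proportions and shapes, so that they differ only in scale. A tilde marks the objects attached to a second distribution $\wt F$.
\end{definition}

For a gamma mixture, set $s=\log[\lambda/(\lambda+t)]$. The independence of ratio and sum shows that $\Ls_F(t)=L(s)$ and $\Ps_F(t)=P(s)$, where
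\[
L(s)=\sum_{i=1}^m\pi_ie^{\alpha_is},\qquad
P(s)=\sum_{i,j=1}^m\pi_i\pi_j\,g(\alpha_i,\alpha_j)\,e^{(\alpha_i+\alpha_j)s}.
\]
From \eqref{eq:moment} and \eqref{eq:gq} we recover the formulas of \citet{VS2025a}, in the form given by \citet{VQ2026}:
\begin{align}
e_n(F)&=\frac n2\sum_{1\leqslant i_1,\ldots,i_n\leqslant m}\pi_{i_1}\cdots\pi_{i_n}
\frac{(\alpha_{i_1}+\alpha_{i_2})\,g(\alpha_{i_1},\alpha_{i_2})}{\alpha_{i_1}+\cdots+\alpha_{i_n}},\label{eq:en}\\
G(F)&=\frac{P'(0)}{2L'(0)}=\frac{\Phi_F'(1)}2 .\label{eq:G}
\end{align}
Only $s\leqslant0$ enters \eqref{eq:moment}, but $L$ and $P$ are entire, and we shall use their behavior at $+\infty$. If $m\geqslant2$, then
\begin{equation}\label{eq:top}
\frac{P(s)}{L^2(s)}-G_0(\alpha_m)\sim C\,e^{-(\alpha_m-\alpha_{m-1})s},\qquad s\to+\infty,
\end{equation}
where $C=2(\pi_{m-1}/\pi_m)[g(\alpha_m,\alpha_{m-1})-G_0(\alpha_m)]$ is positive by Lemma \ref{le:sign}.

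\section{The main result}\label{sec:3}

Equality of relative biases and equality of absolute biases are both affine relations between the sequences $e_n(F)$ and $e_n(\wt F)$. The following theorem covers all such relations.

\begin{theorem}\label{th:main}
Let $F$ and $\wt F$ be gamma mixtures, with $m\geqslant2$. Suppose that, for some $c,d\in\R$,
\begin{equation}\label{eq:affine}
e_n(F)=c\,e_n(\wt F)+d
\end{equation}
for all $n\geqslant2$. Then $\wt m=m$, and there is $\kappa>0$ such that $\wt\pi_i=\pi_i$ and $\wt\alpha_i=\kappa\alpha_i$ for every $i$. Moreover,
\begin{equation}\label{eq:coef}
\sum_{i,j=1}^m\pi_i\pi_j\big[g(\alpha_i,\alpha_j)-c\,g(\kappa\alpha_i,\kappa\alpha_j)-d\big]e^{(\alpha_i+\alpha_j)s}=0,\qquad s\in\R .
\end{equation}
\end{theorem}

The proof uses two published theorems. Transcendence degrees are taken over $\C$.

\begin{enumerate}
\item[(A)] \citep[Theorem 3]{Ax1971}. Let $y_1,\ldots,y_k$ be germs of holomorphic functions of one variable, no nontrivial rational linear combination of which is constant. Then
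\[
\trdeg\C(y_1,\ldots,y_k,e^{y_1},\ldots,e^{y_k})\geqslant k+1 .
\]
\item[(B)] (Gordan and Noether; see \citealp[Section 1.2]{Schinzel2000}). If a field $K$ with $\C\subset K\subset\C(x_1,\ldots,x_r)$ has transcendence degree one and contains a nonconstant polynomial, then $K=\C(W)$ for a polynomial $W$.
\end{enumerate}

To apply (B), we write exponential sums as polynomials. This device goes back to \citet{Ritt1927}.

\begin{lemma}\label{le:basis}
Given $\alpha_1,\ldots,\alpha_m>0$, there are $\omega_1,\ldots,\omega_r>0$, linearly independent over $\Q$, such that each $\alpha_i$ is a combination of them with nonnegative integer coefficients.
\end{lemma}

\begin{proof}
Identify the rational span of the $\alpha_i$ with $\Q^r\subset\R^r$. Its inclusion in $\R$ is the restriction of a linear form $\ell$. In the hyperplane $\ell=1$, choose a simplex whose relative interior meets the ray through each $\alpha_i$. Its vertices form a basis of $\R^r$ on which $\ell$ is positive and in which each $\alpha_i$ has positive coordinates. These conditions are open, so some rational basis also satisfies them. Divide that basis by a common denominator of the coordinates.
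\end{proof}

The functions $x_k=e^{\omega_ks}$ are algebraically independent, since distinct monomials in them are distinct exponentials. Both $L$ and $P$ are polynomials in $x_1,\ldots,x_r$.

\begin{proposition}\label{pr:field}
If $m\geqslant2$ and $L,P$ are algebraically dependent, then $\C(L,P)=\C(e^{\omega s})$ for some $\omega>0$.
\end{proposition}

\begin{proof}
By (B), $\C(L,P)=\C(W)$ for a polynomial $W$ in $x_1,\ldots,x_r$. After subtracting its constant term and rescaling, $W$ is an exponential sum with positive exponents and leading term $e^{\omega s}$. Suppose that it has another term. Then, as $s\to+\infty$,
\[
W=e^{\omega s}\big[1+we^{-\delta s}+o(e^{-\delta s})\big],\qquad w\neq0,\quad 0<\delta<\omega .
\]
Since $L$ is a rational function of $W$ and tends to infinity, there are $a\neq0$ and an integer $k\geqslant1$ with
\[
L=aW^k\big[1+O(1/W)\big]=ae^{k\omega s}\big[1+kwe^{-\delta s}+o(e^{-\delta s})\big].
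\]
Comparison with the definition of $L$ gives $\delta=\alpha_m-\alpha_{m-1}$.

The quotient $P/L^2$ is also a rational function of $W$, and it has the finite limit $G_0(\alpha_m)$. Hence
\[
P/L^2-G_0(\alpha_m)=O(1/W)=O(e^{-\omega s}).
\]
As $\omega>\alpha_m-\alpha_{m-1}$, this contradicts \eqref{eq:top}. Therefore $W=e^{\omega s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Proposition \ref{pr:curve}, $\Phi_F(u)=c\,\Phi_{\wt F}(u)+du^2$. If $c=0$ or $\wt m=1$, then $\Phi_F$ is a multiple of $u^2$ and $P/L^2$ is constant, contrary to \eqref{eq:top}. So $c\neq0$ and $\wt m\geqslant2$.

The functions $L$ and $\wt L$ map $\R$ onto $(0,\infty)$ with positive derivative. Thus $\sigma=\wt L^{-1}\circ L$ is an increasing analytic bijection of $\R$ with $\sigma(0)=0$. We have
\begin{equation}\label{eq:param}
L(s)=\wt L(\sigma(s)),\qquad P(s)=c\,\wt P(\sigma(s))+dL^2(s),
\end{equation}
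first for $s\leqslant0$ and then, by analyticity, for all real $s$.

We claim that $\sigma$ is linear. Suppose it is not. Apply Lemma \ref{le:basis} to each set of shapes, and consider the fields of meromorphic germs at $0$
\[
K_1=\C(e^{\omega_1s},\ldots,e^{\omega_rs}),\qquad
K_2=\C(e^{\wt\omega_1\sigma},\ldots,e^{\wt\omega_{\wt r}\sigma}).
\]
The functions $1,s,\sigma$ are linearly independent. Hence no nontrivial rational combination of the $r+\wt r$ functions $\omega_ks$ and $\wt\omega_l\sigma$ is constant. By (A), the field generated by $K_1$, $K_2$, $s$ and $\sigma$ has transcendence degree at least $r+\wt r+1$. Removing $s$ and $\sigma$, we obtain
\[
\trdeg K_1K_2\geqslant r+\wt r-1 .
\]
On the other hand, by \eqref{eq:param} the field
\[
K_0=\C(L,P)=\C(\wt L\circ\sigma,\wt P\circ\sigma)
\]
lies in both $K_1$ and $K_2$, so that $\trdeg K_1K_2\leqslant r+\wt r-\trdeg K_0$. It follows that $\trdeg K_0\leqslant1$.

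Thus $L,P$ are algebraically dependent, and so are $\wt L,\wt P$. Proposition \ref{pr:field}, applied to each mixture, gives
\[
\C(e^{\omega s})=K_0=\C(e^{\wt\omega\sigma}),\qquad\omega,\wt\omega>0 .
\]
Two generators of a rational function field differ by a M\"obius transformation. So $e^{\wt\omega\sigma(s)}=M(e^{\omega s})$ for such a transformation $M$, near $0$ and hence on $\R$. Taking $s\to-\infty$, $s=0$ and $s\to+\infty$ shows that $M$ fixes $0$, $1$ and $\infty$. Then $M$ is the identity and $\sigma$ is linear, a contradiction.

We may therefore write $\sigma(s)=s/\kappa$ with $\kappa>0$. By the linear independence of exponentials, the first identity in \eqref{eq:param} gives the assertions about $\wt m$, $\wt\pi_i$ and $\wt\alpha_i$. The second identity is then \eqref{eq:coef}.
\end{proof}

\section{The bias identifies a gamma mixture}\label{sec:4}

Theorem \ref{th:main} leaves one unknown, the factor $\kappa$. In this section we use \eqref{eq:coef} to study it.

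\begin{theorem}\label{th:rel}
Two gamma mixtures satisfy $r_n(F)=r_n(\wt F)$ for all $n\geqslant2$ if and only if they are equivalent or both have a single component.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:en} and \eqref{eq:G}, which do not involve $\lambda$ and give $r_n=0$ when $m=1$. For necessity, suppose that one of the mixtures, say $F$, has $m\geqslant2$. Theorem \ref{th:main} applies with $c=G(F)/G(\wt F)$ and $d=0$. The coefficients of $e^{2\alpha_1s}$ and $e^{2\alpha_ms}$ in \eqref{eq:coef} give
\[
\frac{G_0(\alpha_1)}{G_0(\kappa\alpha_1)}=c=\frac{G_0(\alpha_m)}{G_0(\kappa\alpha_m)} .
\]
Since $\alpha_1<\alpha_m$, Lemma \ref{le:G0}(a) forces $\kappa=1$.
\end{proof}

It follows that the factor of \citet{Deltas2003} is the only multiplicative correction that is exact for two inequivalent gamma mixtures.

\begin{corollary}
Let $k_2,k_3,\ldots$ be constants. If $k_n\widehat G_n$ is unbiased for every $n$ under two inequivalent gamma mixtures, then both are gamma distributions and $k_n=1$ for every $n$.
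\end{corollary}

\begin{proof}
Both mixtures have relative bias $1/k_n-1$, so Theorem \ref{th:rel} applies.
\end{proof}

\begin{theorem}\label{th:abs}
Let $F$ be a gamma mixture with $m\geqslant2$, and let $\wt F$ be a gamma mixture with $b_n(\wt F)=b_n(F)$ for all $n\geqslant2$. Then $\wt m=m$, $\wt\pi_i=\pi_i$ and $\wt\alpha_i=\kappa\alpha_i$ for some $\kappa>0$. For a given $F$, at most one value $\kappa\neq1$ can occur. Such a value can occur only if all of the following hold:
\begin{enumerate}
\item[(i)] $\alpha_i=\alpha_1+k_i\eta$ for some $\eta>0$ and integers $0=k_1<\cdots<k_m$ with greatest common divisor $1$;
\item[(ii)] the polynomial $\sum_i\pi_ix^{k_i}$ has no real root, so that $k_m$ is even and $m\geqslant3$;
\item[(iii)] $\alpha_2-\alpha_1\neq1$.
\end{enumerate}
In particular, $\wt F$ is equivalent to $F$ whenever $m=2$. For each $m\geqslant3$, the same holds for all shapes outside a set of Lebesgue measure zero.
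\end{theorem}

\begin{proof}
Theorem \ref{th:main}, with $c=1$ and $d=G(F)-G(\wt F)$, gives the first assertion. With $\rho=\alpha_m/\alpha_1$, the two extreme coefficients of \eqref{eq:coef} give
\[
G_0(\kappa\alpha_1)-G_0(\rho\kappa\alpha_1)=G_0(\alpha_1)-G_0(\rho\alpha_1).
\]
By Lemma \ref{le:G0}(b), this equation has at most one solution other than $\kappa=1$. Assume from now on that $\kappa\neq1$.

The additive group generated by the numbers $v_i=\alpha_i-\alpha_1$ is free of some rank $r\geqslant1$. Identify it with $\mathbb Z^r\subset\R^r$. The convex hull of the $v_i$ contains $v_1=0$ and spans $\R^r$, so it has at least $r+1$ vertices. If $v_i$ is a vertex, then $\alpha_j+\alpha_l=2\alpha_i$ only for $j=l=i$, and \eqref{eq:coef} gives $G_0(\alpha_i)-G_0(\kappa\alpha_i)=d$. By Lemma \ref{le:G0}(b) there are at most two vertices. Hence $r=1$, which is (i).

By (i), the derivative of \eqref{eq:coef}, divided by $e^{2\alpha_1s}$, is a polynomial identity in $x=e^{\eta s}$. It therefore holds for all real $x$. Using \eqref{eq:gq} and writing $w_i=\pi_ix^{k_i}$, it reads
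\[
\sum_{i,j=1}^mw_iw_j\left[\frac{q(\kappa\alpha_i,\kappa\alpha_j)}\kappa-q(\alpha_i,\alpha_j)\right]
=d\left(\sum_{i=1}^mw_i\right)\left(\sum_{j=1}^m\alpha_jw_j\right).
\]
Since $w_1=\pi_1\neq0$, the left side is nonzero by Lemma \ref{le:pd}. Thus $\sum_iw_i\neq0$ for every real $x$. This is (ii), because a polynomial of odd degree has a real root, and $m=2$ would give $k_m=1$.

Finally, the coefficients of $e^{2\alpha_1s}$ and $e^{(\alpha_1+\alpha_2)s}$ in \eqref{eq:coef} give
\[
g(\alpha_1,\alpha_2)-G_0(\alpha_1)=g(\kappa\alpha_1,\kappa\alpha_2)-G_0(\kappa\alpha_1).
\]
If $\alpha_2-\alpha_1=1$, then by Lemma \ref{le:sign} the left side is zero and the right side is not. This proves (iii).
\end{proof}

\section{Finitely many sample sizes are enough}\label{sec:5}

So far we have used the bias at every sample size. A single sample size need not even distinguish a mixture from a gamma distribution.

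\begin{example}\label{ex}
Take $(\pi_1,\pi_2)=(4/5,1/5)$ and $(\alpha_1,\alpha_2)=(1,3)$. Here $g(1,1)=1/2$, $g(1,3)=9/16$ and $g(3,3)=5/16$. By \eqref{eq:en} and \eqref{eq:G},
\[
e_2(F)=\frac{128+72+5}{400}=\frac{41}{80},\qquad
G(F)=\frac{128+144+15}{200}\cdot\frac5{14}=\frac{41}{80}.
\]
So $\widehat G_2$ is unbiased although the shapes differ.
\end{example}

Nevertheless, the number of sample sizes needed is bounded in terms of the number of components alone. We use the following theorem.

\begin{enumerate}
\item[(C)] \citep[Chapter I]{Khovanskii1991}. Consider $p$ equations in $x\in\R^p$, given by real polynomials of degrees $d_1,\ldots,d_p$ in $x$ and in $k$ exponentials of real linear forms of $x$. The number of solutions with nonzero Jacobian is at most
\[
2^{k(k-1)/2}\,d_1\cdots d_p\,(d_1+\cdots+d_p+1)^k .
\]
\end{enumerate}

\begin{theorem}\label{th:any}
Let $F$ and $\wt F$ be gamma mixtures with at most $m$ components, and let $c,d\in\R$. If \eqref{eq:affine} holds for any
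\[
N(m)=2^{(m+1)(2m+1)}+2
\]
distinct values of $n\geqslant2$, then it holds for all $n\geqslant2$. Hence, for such mixtures, the results of Sections \ref{sec:3} and \ref{sec:4} need only $N(m)$ sample sizes, chosen arbitrarily.
\end{theorem}

\begin{proof}
Put $K=N(m)-2$ and $D(u)=\Phi_F(u)-c\,\Phi_{\wt F}(u)-du^2$. By Proposition \ref{pr:curve}, we must show that $D\equiv0$. Suppose not. As $D(0)=0$, the function $H=D(1)-D$ is nonconstant. It is continuous on $[0,1]$ and analytic on $(0,1)$. For $n\geqslant3$, integration by parts in \eqref{eq:moment} gives
\[
e_n(F)-c\,e_n(\wt F)-d=\frac{n(n-2)}2\int_0^1u^{n-3}H(u)\dd u .
\]
So $H$ is orthogonal to at least $K+1$ distinct powers of $u$.

It follows that $H$ changes sign at least $K+1$ times in $(0,1)$. Indeed, suppose it changes sign at only $j\leqslant K$ points, and take a nonzero combination of $j+1$ of these powers that vanishes at those points. By Descartes' rule of signs, these zeros are simple and there are no other positive zeros. The product of the combination with $H$ then has constant sign, contrary to orthogonality.

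Consequently, for all sufficiently small $\varepsilon$, the equation $H(u)=\varepsilon$ has at least $K+1$ solutions in $(0,1)$. Choose such an $\varepsilon$ outside the countable set of critical values of $H$. Each solution $u$ gives a solution $(s,\sigma)=(L^{-1}(u),\wt L^{-1}(u))$ of
\[
L(s)-\wt L(\sigma)=0,\qquad P(s)-c\,\wt P(\sigma)-dL^2(s)=D(1)-\varepsilon ,
\]
with Jacobian $L'(s)\wt L'(\sigma)D'(u)\neq0$. These equations have degrees at most $1$ and $2$ in the at most $2m$ exponentials $e^{\alpha_is}$ and $e^{\wt\alpha_j\sigma}$. By (C), there are at most $2^{m(2m-1)}\cdot2\cdot4^{2m}=K$ such solutions, a contradiction.
\end{proof}

If the sample sizes may be chosen, their number can be linear in $m$. The proof adapts the dimension-reduction argument that \citet{Sontag2002} used to identify differential equations. Theorem \ref{th:any} allows it to be carried out with integer sample sizes.

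\begin{theorem}\label{th:linear}
Let $m\geqslant2$, let $I\subset(0,\infty)$ be a compact interval of positive length, and let $t_n$ denote one of $e_n$, $b_n$ and $r_n$. Call a set of sample sizes \emph{determining} if, for gamma mixtures with at most $m$ components and shapes in $I$, the equality $t_n(F)=t_n(\wt F)$ on that set implies the same equality for all $n\geqslant2$. Then every infinite set of sample sizes contains a determining set with $4m-1$ elements. No determining set has fewer than $2m-1$ elements.
\end{theorem}

\begin{proof}
Parametrize the mixtures, up to scale, by the set $\Theta$ of pairs $(\pi,\alpha)$, where $\pi$ is a probability vector in $\R^m$ and $\alpha\in I^m$. Zero weights and repeated shapes are allowed here. The set $\Theta$ is compact, of dimension $2m-1$. By \eqref{eq:en} and \eqref{eq:G}, each $t_n$ is analytic in a neighborhood of it.

Let $Z_0\subset\Theta^2$ consist of the pairs whose sequences $(t_n)$ differ. By Theorem \ref{th:any}, each pair in $Z_0$ agrees at fewer than $N(m)$ sample sizes. In particular, $Z_0$ is the set of pairs that differ at some $n\leqslant N(m)+1$. It is thus a bounded semianalytic set of dimension at most $4m-2$.

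A bounded semianalytic set is a finite union of connected analytic manifolds \citep[Section 2]{Bierstone1988}. Given a nonempty semianalytic $Z_k\subset Z_0$, choose one point in each of these manifolds. The given infinite set contains an $n$ at which none of the chosen pairs agrees. Let $Z_{k+1}$ consist of the pairs in $Z_k$ that agree at this $n$. It is semianalytic and meets each manifold in a proper analytic subset. So it is empty or has smaller dimension than $Z_k$. After at most $4m-1$ steps nothing remains, and the chosen sample sizes form a determining set. Adding further sample sizes preserves this property.

For the lower bound, consider the part of $\Theta$ with positive weights and strictly increasing shapes in the interior of $I$. It is a manifold of dimension $2m-1$ whose points are pairwise inequivalent. A set of $k<2m-1$ sample sizes defines a smooth map from it to $\R^k$. By the constant rank theorem, applied where the rank is largest, this map has an infinite fiber. However, by Theorems \ref{th:rel} and \ref{th:abs}, at most two of these points share the whole sequence $(r_n)$ or $(b_n)$. The same holds for $(e_n)$, which determines $G$ by Proposition \ref{pr:curve} and \eqref{eq:G}. So the set is not determining.
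\end{proof}

\section{The expected values identify more general populations}\label{sec:6}

If the expected values $e_n(F)$ themselves are known, neither a common rate nor gamma components are needed.

\begin{definition}
Let $\mathcal A$ be the class of distributions whose density $f$ is real-analytic on $(0,\infty)$ and, on some interval $(0,x_0)$, has an absolutely convergent expansion
\[
f(x)=\sum_{k\geqslant0}c_kx^{a_k-1},\qquad c_0>0,\quad 0<a_0<a_1<\cdots,\quad a_k\to\infty .
\]
\end{definition}

This class is closed under finite mixing. For positive $a,b,p,q$, it contains the generalized gamma densities, proportional to $x^{ap-1}\exp\{-(x/b)^a\}$, and the generalized beta densities of the second kind, proportional to $x^{ap-1}[1+(x/b)^a]^{-p-q}$. It therefore contains all finite mixtures of gamma, Weibull, Lomax, Dagum and Singh--Maddala distributions, with arbitrary scales.

\begin{theorem}\label{th:A}
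If $F,\wt F\in\mathcal A$ and $e_n(F)=e_n(\wt F)$ for all $n\geqslant2$, then $F$ and $\wt F$ differ only by a change of scale.
\end{theorem}

\begin{proof}
By Proposition \ref{pr:curve}, the two distributions have the same function $\Phi$. For $\rho>0$ and $\nu\in\R$, consider the replacement
\begin{equation}\label{eq:group}
f(x)\longmapsto\rho^{-1}e^{-\nu x}f(x/\rho).
\end{equation}
The result need not be a probability density, but it has an expansion of the same kind. The integrals defining $\Ls$ and $\Ps$ become $\Ls(\rho(t+\nu))$ and $\Ps(\rho(t+\nu))$, so $\Ps=\Phi(\Ls)$ still holds for large $t$. Write $a=a_0$. We choose $\rho$ to make the leading term $x^{a-1}/\Gamma(a)$, and then $\nu$ to make the coefficient of $x^a$ zero. Normalize both $f$ and $\wt f$ in this way.

We need the following limit. Let $f_1$ and $f_2$ have absolutely convergent Laplace transforms for large $t$, with $f_1(x)\sim x^{a-1}/\Gamma(a)$ and $f_2(x)\sim x^{b-1}/\Gamma(b)$ as $x\to0$. If $k$ is measurable and homogeneous of degree $j\in\{0,1\}$, with $|k(x,y)|\leqslant(x+y)^j$, then
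\begin{equation}\label{eq:abel}
t^{a+b+j}\int_0^\infty\!\!\int_0^\infty k(x,y)e^{-t(x+y)}f_1(x)f_2(y)\dd x\dd y\longrightarrow\E[k(\gamma_a,\gamma_b')]
\end{equation}
as $t\to\infty$. Indeed, the integral outside a small square at the origin is exponentially small. Inside the square, rescale by $t$ and use dominated convergence. The same argument applies to single integrals.

In particular, $\Phi(u)/u^2\to G_0(a)$ as $u\to0$. Since $G_0$ is strictly decreasing, $f$ and $\wt f$ have the same leading exponent. Suppose that $f\neq\wt f$. By analyticity their expansions differ, so that
\[
f(x)-\wt f(x)\sim\varepsilon\,\frac{x^{b-1}}{\Gamma(b)},\qquad x\to0,\quad\varepsilon\neq0 .
\]
The normalization gives $b>a$ and $b\neq a+1$.

Let $R=\Ps-G_0(a)\Ls^2$, and define $\wt R$ likewise. Then $R$ is the double integral in \eqref{eq:abel} with $f_1=f_2=f$ and
\[
k(x,y)=\frac{|x-y|}{x+y}-G_0(a).
\]
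By symmetry of $k$, the difference $R-\wt R$ is the same integral with $f_1=f+\wt f$ and $f_2=f-\wt f$. Hence
\begin{equation}\label{eq:diff}
t^{a+b}\big[R(t)-\wt R(t)\big]\longrightarrow2\varepsilon\big[g(a,b)-G_0(a)\big],
\end{equation}
and this limit is nonzero by Lemma \ref{le:sign}. In the same way,
\[
\Ls(t)\sim\wt\Ls(t)\sim t^{-a},\quad
\wt\Ls'(t)\sim-at^{-a-1},\quad
\Ls(t)-\wt\Ls(t)\sim\varepsilon t^{-b},\quad
\wt R'(t)=o(t^{-2a-1}),
\]
where the last relation uses $\E[(\gamma_a+\gamma_a')k(\gamma_a,\gamma_a')]=0$.

For large $t$, define $\tau$ by $\wt\Ls(\tau)=\Ls(t)$. Then $\tau\sim t$, and the mean value theorem gives $\tau-t=O(t^{a+1-b})$. Since $\Phi$ is common to both distributions, $R(t)=\wt R(\tau)$. Therefore
\[
R(t)-\wt R(t)=\wt R(\tau)-\wt R(t)=o(t^{-2a-1})\,O(t^{a+1-b})=o(t^{-a-b}),
\]
which contradicts \eqref{eq:diff}.

So the normalized functions coincide, and the original densities are related by a replacement of the form \eqref{eq:group}. Both integrate to one, which forces $\nu=0$.
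\end{proof}

\section{Concluding remarks}\label{sec:7}

We have shown that, among gamma mixtures, the gamma distributions are the only inequivalent populations with the same relative bias. For every other mixture, the relative bias at finitely many sample sizes determines all the mixing proportions and shapes once the number of components is bounded. An exact multiplicative correction therefore carries as much information as the mixture itself, apart from its scale. Within the larger class $\mathcal A$, the mean Gini coefficient of randomly formed groups, as a function of group size, determines the population up to scale.

Three questions remain open. We do not know whether the second candidate in Theorem \ref{th:abs} ever exists. We do not know whether Theorem \ref{th:rel} extends to mixtures with unequal rates. Finally, the sample sizes in Theorem \ref{th:linear} are not explicit, and it would be useful to know whether the first $O(m)$ sample sizes already suffice.

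\end{document}
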